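\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\F{\mathcal F}\def\G{\mathcal G}\def\C{\mathcal C}
\def\one{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{center}
{\Large\bf An Index Theorem for Optimal Stopping\\[2pt] of the Integrated Brownian Sheet}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $B$ be a Brownian sheet and, for $\rho\le1$, let $J(t,x)=\int_0^t\int_0^x(uv)^{-\rho}B(u,v)\,dv\,du$. We solve optimal stopping problems for $J$ over all two parameter stopping points lying above a given point off the axes. The solution is an index rule: enlarge the observed rectangle across whichever of its two free sides carries the larger weighted average of $B$.

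In the first part the final area is prescribed. The rule gives the only maximizer of $\E[J(\tau)]$, and we compute the value. Starting from the origin we obtain, for example,
\[
\sup_{\tau_1\tau_2=m}\E\int_0^{\tau_1}\!\!\int_0^{\tau_2}\frac{B(t,x)}{tx}\,dx\,dt=2\sqrt{m/\pi},
\]
and we prove that this supremum is not attained.

In the second part the area is free. On any bounded range of areas, one path is optimal for all continuous rewards of polynomial growth that are nondecreasing in $J$. For nonnegative rewards of this kind, discounted exponentially in the area, the value function is a least superharmonic majorant, and it is optimal to stop where this path first leaves the continuation region.

We also show that the version with an exponential weight inside the integral, posed by Agram, \O ksendal, Proske and Tymoshenko, is degenerate: first hitting points of nonzero levels do not exist, and the supremum over bounded stopping points is infinite.
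\end{abstract}

\section{Introduction}

An observer of a two parameter process has two decisions to make: in which direction to enlarge the observed rectangle, and when to stop. Krengel and Sucheston~\cite{KS}, Mandelbaum and Vanderbei~\cite{MV} and Walsh~\cite{W} made this precise by showing that, under the usual conditional independence hypothesis, every stopping point in the plane lies on a nonanticipating increasing path. Mazziotto and Szpirglas~\cite{MS} developed the Snell envelope and the associated variational inequalities. Dalang~\cite{D} and Nualart~\cite{N} proved general existence theorems; see also~\cite{CD}. These general results do not identify the optimal path.

The optimal path is known for bandit problems, where the two parameters run independent processes. There one follows the larger Gittins index (Karatzas~\cite{K}, Mandelbaum~\cite{M}). The Brownian sheet is not of this type. The two free sides of the rectangle are correlated, and advancing either side changes the other.

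Agram, \O ksendal, Proske and Tymoshenko~\cite{AOPT} recently took up the search for explicit solutions for the sheet and its integral, and for a description of optimal points as first exit points. Their explicit calculations are restricted to first hitting points of levels, and their optimal point for homogeneous equations lies on a fixed horizontal line. In~\cite{AOPT2} they show that the Markov state of a system driven by the sheet includes, in general, two boundary profiles.

We treat the integrated sheet without any restriction on the form of the stopping point. Write $z=(t,x)$, $|z|=tx$ and $R_z=[0,t]\times[0,x]$. Throughout the paper $\rho\le1$ is fixed, and
\begin{equation}\label{JA}
\begin{gathered}
J(z)=\int_{R_z}|\zeta|^{-\rho}B(\zeta)\,d\zeta,\\
A_1(z)=\int_0^1r^{-\rho}B(t,rx)\,dr,\qquad A_2(z)=\int_0^1r^{-\rho}B(rt,x)\,dr.
\end{gathered}
\end{equation}
For $\rho=0$, $J$ is the plain integral of the sheet, and $A_1,A_2$ are the averages of $B$ over the right and top sides of $R_z$. The \emph{leader path} is defined by the rule
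\begin{center}
\emph{move right when $A_1>A_2$, and move up when $A_2>A_1$.}
\end{center}

\medskip
\noindent Main contributions.

\medskip
\noindent (I) Explicit solution for prescribed area.

From any point off the axes the rule determines a unique nonanticipating path. Among the stopping points of area $m$ above the starting point, the one on this path is the only maximizer of $\E[J(\tau)]$. The value is an integral of a persistence functional of an explicit Gaussian process, and is elementary for $\rho=1$ (Theorem~\ref{T1}). Every path fixed in advance earns zero, so the entire value comes from steering. From the origin the value remains finite, but no optimal stopping point exists (Theorem~\ref{T4}).

\medskip
\noindent (II) An index theorem and a first exit characterization.

Our main result is Theorem~\ref{T2}. From any point off the axes, the leader path stochastically maximizes the whole trajectory of $J$. It remains optimal when the observer may stop, for every continuous reward of polynomial growth that is nondecreasing in this trajectory, and for every bound on the area. The two parameter problem is thereby reduced to an ordinary stopping problem for one explicit diffusion. For rewards such as $e^{-\nu\tau_1\tau_2}J(\tau)^+$ we deduce the superharmonic majorant and first exit characterizations (Theorem~\ref{T3}).

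\medskip
We know of no earlier stopping problem for the Brownian sheet in which a necessarily random optimal path has been identified. The proof combines the commutation of horizontal and vertical motion with the symmetry between the two sides. This idea is due to Feldman~\cite{F}, who used it for a discrete two-armed bandit with dependent arms. Chen, Lin and Zhang~\cite{CLZ} extended his result to stochastic ordering. Proposition~\ref{key} is a counterpart of Feldman's recursion. For the sheet it holds because the difference of the two generators is only of first order in the direction of $A_1-A_2$. Stopping requires a further ingredient, a cone of functions that is preserved both by the leader dynamics and by taking the maximum with the reward.

\medskip
\noindent Organization of the paper.
Section~2 recalls paths and examines the formulation of~\cite{AOPT}. Section~3 constructs the state process and the leader path. Section~4 treats prescribed area and Section~5 proves the index theorem. Section~6 concerns existence of optimal stopping points. A Dynkin formula along paths is proved in the Appendix.

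\section{Stopping points and the exponentially weighted sheet}

Let $(\F_z)$ be the completed filtration of $B$. It is right continuous, and $\F_{t,\infty}$ and $\F_{\infty,x}$ are conditionally independent given $\F_{t,x}$ \cite{CW}. A \emph{stopping point} is a random variable $\tau$ in $\R_+^2\cup\{\infty\}$ with $\{\tau\le z\}\in\F_z$ for all $z$. Its past $\F_\tau$ consists of the events $F$ with $F\cap\{\tau\le z\}\in\F_z$ for all $z$.

\begin{theorem}[Walsh \cite{W}]\label{walsh}
Let $\sigma\le\tau$ be finite stopping points. There is a continuous increasing family $(Z_r)_{r\ge0}$ of stopping points, with coordinates summing to $r$, that passes through $\sigma$ and $\tau$. For any such family and any stopping time $T$ of $(\F_{Z_r})$, the point $Z_T$ is a stopping point.
\end{theorem}

Off the axes the area increases strictly along such a family. We use its logarithm as time.

\begin{definition}
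Let $\sigma$ be a finite stopping point with constant area $e^{s_0}$. A \emph{path from $\sigma$} is a continuous increasing family of stopping points $(\Gamma_s)_{s\ge s_0}$ with $\Gamma_{s_0}=\sigma$ and $|\Gamma_s|=e^s$. We put $\G_s=\F_{\Gamma_s}$ and write
\[
\Gamma_s=\big(e^{(s+\theta_s)/2},\,e^{(s-\theta_s)/2}\big).
\]
Thus $\theta$ is $1$-Lipschitz; $\dot\theta=1$ means moving right and $\dot\theta=-1$ means moving up.
\end{definition}

By Theorem~\ref{walsh}, every finite stopping point $\tau\ge\sigma$ equals $\Gamma_T$ for some path from $\sigma$, where $T=\log|\tau|$ is a $(\G_s)$-stopping time.

Problem 5.1 of~\cite{AOPT} is to maximize the expectation of $I(\tau)=\int_{R_\tau}e^{-\nu|\zeta|}B(\zeta)\,d\zeta$, $\nu>0$, over first hitting points. A \emph{first hitting point} of a level $l$ is a stopping point $\tau$ such that, almost surely, $B(\tau)=l$ and $B\ne l$ on $R_\tau\setminus\{\tau\}$. The next result explains why we use all stopping points, and why we place exponential discounting outside the integral. It is not needed later.

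\begin{proposition}\label{degenerate}
\textup{(i)} No level $l\neq0$ has a first hitting point.

\textup{(ii)} The supremum of $\E[I(\tau)]$ over bounded stopping points is infinite.
\end{proposition}

\begin{proof}
(i) Suppose that $\tau$ is a first hitting point of $l>0$. Take a family $Z$ through $\tau$ as in Theorem~\ref{walsh}, and let $\sigma\le\tau$ be its first point at which $B=l/2$. Given $\F_\sigma$, the field $B(\zeta)-B(\zeta\wedge\sigma)$ is the integral of a fresh white noise over $R_\zeta\setminus R_\sigma$, as one sees by rounding $\sigma$ up to dyadic grids. Its support in $C(R_{2\sigma})$ contains every smooth function vanishing on $R_\sigma$ and on the axes.

Hence, with positive probability, $B<l$ on the box $[\sigma,2\sigma]$ while $B>l$ at both $(2\sigma_1,\sigma_2/2)$ and $(\sigma_1/2,2\sigma_2)$. On this event $\tau$ lies outside the box, so $R_\tau$ contains one of these two points. By continuity $B=l$ somewhere on the segment from the origin to that point, a contradiction.

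(ii) By scaling take $\nu=1$. With $E_1(q)=\int_q^\infty e^{-r}dr/r$, the stochastic Fubini theorem gives
\[
I(t,1)=\int_{R_{(t,1)}}\!\big(E_1(uv)-E_1(u)\big)B(du\,dv)-U_t,\qquad
U_t=\int_{R_{(t,1)}}\!\big(E_1(tv)-E_1(t)\big)B(du\,dv).
\]
The first term is a martingale in $t$. As $t\to\infty$, the variance of $U_t$ tends to $\int_0^\infty E_1^2\in(0,\infty)$, and its covariance with any fixed $U_{t'}$ tends to $0$. So we can choose $t_1<\dots<t_n$ such that the $U_{t_i}$ are as close as we like to independent variables with this variance. Let $T$ be the first $t_i$ with $U_{t_i}<-L$, or $t_n$ if there is none. For large $n$ we get $\E[I(T,1)]=-\E[U_T]\ge L-1$, and $L$ is arbitrary.
\end{proof}

\begin{remark}[Comparison with the one parameter case]
The derivation of \cite[Theorem 5.3]{AOPT} uses only that $B(\tau)=l$, and concludes that $\E[I(\tau)]$ has the sign of $l$. However, if $T$ is the hitting time of $l$ by $B(\cdot,1)$, then $\E[B(t,x);\,t<T]=-xl\,\P(T\le t)$ for $x\le1$. So $\E[I(T,1)]$ has the sign of $-l$, as it does for Brownian motion.
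\end{remark}

\section{The state process and the leader path}

\subsection{A four dimensional Markov state}

Put
\[
\kappa=1-\rho\ge0,\qquad\mu=\kappa+\tfrac12,\qquad\gamma=\frac1{1+\kappa},\qquad\alpha=\frac\gamma\mu>\gamma^2 .
\]
Almost surely $|\zeta|^{-1/4}B(\zeta)$ is bounded on bounded sets, so the fields in \eqref{JA} are continuous. For $|z|>0$ define
\[
\xi(z)=(b,a_1,a_2,j)(z)=|z|^{-1/2}\big(B(z),\,A_1(z),\,A_2(z),\,|z|^{-\kappa}J(z)\big).
\]
By scaling, this Gaussian field is stationary in the coordinates $(u,v)=(\log t,\log x)$. Let $\varphi$ be the law of $\xi(z)$.

For fixed $x$, the processes $B$ and $A_1$ are martingales in $t$, while $t\,\partial_tA_2=B-\kappa A_2$ and $t\,\partial_tJ=|z|^\kappa A_1$. Along a horizontal line we therefore have
\begin{equation}\label{hor}
\begin{aligned}
db&=-\tfrac12b\,du+dW,&\qquad da_1&=-\tfrac12a_1\,du+d\beta,\\
da_2&=(b-\mu a_2)\,du,& dj&=(a_1-\mu j)\,du.
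\end{aligned}
\end{equation}
Here $(W,\beta)$ is a Brownian motion in the filtration of the sheet along the line, with $d\langle W\rangle=du$, $d\langle\beta\rangle=\alpha\,du$ and $d\langle W,\beta\rangle=\gamma\,du$. Along a vertical line $a_1$ and $a_2$ exchange roles.

Let $P^1,P^2$ be the horizontal and vertical semigroups, with generators $L_1,L_2$. Their Gaussian kernels are nondegenerate, since $\gamma^2<\alpha$ and the two noisy coordinates drive the other two. Applying \eqref{hor} and its vertical version in either order gives
\[
\xi(te^u,xe^v)=M_{u,v}\,\xi(t,x)+\widetilde\xi(u,v),\qquad u,v\ge0.
\]
The matrices $M_{u,v}$ are deterministic and bounded. The field $\widetilde\xi$ is independent of $\F_{t,x}$, and its law does not depend on $(t,x)$. In particular,
\begin{equation}\label{comm}
P^1_uP^2_v=P^2_vP^1_u .
\end{equation}
The field \emph{started from} $y\in\R^4$ is $\xi^y(e^u,e^v)=M_{u,v}y+\widetilde\xi(u,v)$, with $(t,x)=(1,1)$. Lemma~\ref{dynkin} and Propositions~\ref{leader} and~\ref{key} below apply equally to $\xi$ and $\xi^y$.

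We also use the coordinates $(b,c,\delta,j)$, where
\[
c=a_1+a_2,\qquad\delta=a_1-a_2.
\]
Let $\bar y$ be $y$ with the sign of $\delta$ reversed. The words \emph{even} and \emph{odd} refer to this reflection, which exchanges $P^1$ and $P^2$. Put $H=\{\delta>0\}$. From \eqref{hor},
\begin{equation}\label{K}
K:=L_1-L_2=2\,\partial_\delta\Lambda+(\kappa c-2b)\,\partial_\delta+\delta\,(\kappa\,\partial_c+\partial_j),\qquad\Lambda:=\gamma\,\partial_b+\alpha\,\partial_c .
\end{equation}
Thus $K$ maps even functions to odd ones, and it contains no term $\partial_\delta^2$.

Along a path we write $\xi_s=\xi(\Gamma_s)$. When $\sigma$ is unbounded, conditional expectations are understood on each event $\{\sigma\le(n,n)\}$. The next lemma is of a standard type (cf.~\cite{W,MS}) and is proved in the Appendix.

\begin{lemma}[Dynkin formula]\label{dynkin}
Let $U,\eta_1,\eta_2$ be continuous on $[s_0,s_1]\times\R^4$, with polynomial growth. Suppose that
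\begin{equation}\label{dynhyp}
P^i_rU(s+r,\cdot)-U(s,\cdot)=\int_0^rP^i_q\,\eta_i(s+q,\cdot)\,dq,\qquad i=1,2,
\end{equation}
whenever $s_0\le s\le s+r\le s_1$. Then along every path the following process is a $(\G_s)$-martingale:
\[
U(s,\xi_s)-\int_{s_0}^s\Big(\frac{1+\dot\theta_r}2\,\eta_1+\frac{1-\dot\theta_r}2\,\eta_2\Big)(r,\xi_r)\,dr .
\]
\end{lemma}

Taking polynomials for $U$, we see that $\xi_s$ is a continuous semimartingale with generator $\frac12(L_1+L_2)+\frac12\dot\theta_sK$. In particular $d\langle\delta\rangle=\alpha\,ds$. By the occupation time formula, $\{s:\delta_s=0\}$ is a Lebesgue null set along every path.

Moreover, $\Psi=16b^2+4a_1^2+4a_2^2+j^2$ satisfies $L_i\Psi\le16+4\alpha-\Psi/2$, because $\mu\ge\frac12$. So along every path from a deterministic point,
\begin{equation}\label{L2}
\sup_s\E|\xi_s|^2\le C_0,
\end{equation}
where $C_0$ depends only on $\rho$.

\subsection{Construction of the leader path}

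Let
\[
S_hf=\one_{\{\delta>0\}}P^1_hf+\one_{\{\delta\le0\}}P^2_hf .
\]
This is the transition operator along the \emph{greedy staircase}, which inspects the sign of $\delta$ every $h$ units of time and moves straight in between. Put $\lambda=(1+\kappa)/2$.

\begin{proposition}\label{leader}
Let $\sigma$ be a finite stopping point of constant area $e^{s_0}$.
\begin{enumerate}
\item[(i)] Almost surely there is exactly one $1$-Lipschitz function $\theta$ with $\theta_{s_0}=\log(\sigma_1/\sigma_2)$ and $\dot\theta_s=\sgn\delta_s$ whenever $\delta_s\neq0$. It defines a path $\Gamma^*$ from $\sigma$, the leader path.
\item[(ii)] Along $\Gamma^*$, for independent standard $(\G_s)$-Brownian motions $N,N'$,
\begin{equation}\label{sde}
\begin{aligned}
d\delta&=\big[\sgn(\delta)(\tfrac\kappa2c-b)-\lambda\delta\big]ds+\sqrt\alpha\,dN,\\
dc&=\big[b-\lambda c+\tfrac\kappa2|\delta|\big]ds+\sqrt\alpha\,\sgn(\delta)\,dN,\\
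db&=-\tfrac12b\,ds+\gamma\alpha^{-1/2}\sgn(\delta)\,dN+(1-\gamma^2/\alpha)^{1/2}dN',\\
dj&=\big[\tfrac12(c+|\delta|)-\mu j\big]ds .
\end{aligned}
\end{equation}
Uniqueness in law holds for \eqref{sde}. Its laws $\P^y$ are strong Markov and weakly continuous in $y$, and reflection maps $\P^y$ to $\P^{\bar y}$. On bounded intervals the law of $\delta/\sqrt\alpha$ is equivalent to that of a Brownian motion with the same starting point.
\item[(iii)] Let $Q$ be the semigroup of \eqref{sde}, and let $f$ be continuous with polynomial growth. Then $Q_sf(y)$ is jointly continuous, and $S_h^kf(y')\to Q_sf(y)$ as $h\to0$, $kh\to s$, $y'\to y$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Extremal solutions.} Given a continuous function $D(s,\theta)$ and an initial value, call a $1$-Lipschitz function $\theta$ a solution if $\dot\theta_s=\sgn D(s,\theta_s)$ whenever $D(s,\theta_s)\ne0$. Suppose that $D_n\to D$ locally uniformly and that the initial values converge. Then every limit of solutions for $D_n$ is a solution for $D$. So is every limit of greedy staircases for $D_n$ with steps tending to $0$. Indeed, near a point of the limit curve where $D\ne0$, all late approximants have the required slope.

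It follows that the solutions form a nonempty compact set. This set is closed under maxima and minima, so it has a greatest element $\theta^+$ and a least element $\theta^-$. These are semicontinuous, hence Borel, functions of the data.

\emph{They define paths.} Take $D=\delta$, and let $\Gamma^\pm$ be the corresponding curves. A solution on an initial interval can always be continued. So if two fields agree on $R_z$, their greatest solutions agree until they reach the boundary of $R_z$. Compare $\delta$ with $\delta(\cdot\wedge z)$. This shows that the event that $\Gamma_s^+$ is strictly below $z$ in both coordinates belongs to $\F_z$. By right continuity, $\Gamma_s^+$ is a stopping point. The same holds for $\Gamma_s^-$.

\emph{They coincide.} Along $\Gamma^\pm$ we have $\dot\theta=\sgn\delta\in\{-1,1\}$ almost everywhere. The generator found after Lemma~\ref{dynkin} and L\'evy's theorem then give \eqref{sde}.

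Let $\sqrt\alpha\,k(\xi)$ be the drift of $\delta$, and put $\widetilde N=N+\int k(\xi)\,ds=(\delta-\delta_{s_0})/\sqrt\alpha$. In terms of $(\widetilde N,N')$, the last three equations are linear in $(b,c,j)$, with coefficients determined by $\delta$. So $\xi$ is a fixed nonanticipating functional of $(\xi_{s_0},\widetilde N,N')$, without explosion. Since $k$ is locally bounded, we may apply Girsanov's theorem up to the exit times of $\xi$ from large balls. It shows that, given $\G_{s_0}$, the law of $(\widetilde N,N')$ on a bounded interval has the positive density $\exp(\int k\,d\widetilde N-\frac12\int k^2ds)$ with respect to Wiener measure. This proves uniqueness in law and the stated equivalence.

The ordered bounded variables $\theta^\pm_s-\theta_{s_0}=\int_{s_0}^s\sgn\delta(\Gamma^\pm_r)\,dr$ therefore have the same law. Hence they are equal, which proves (i). Uniqueness in law also gives the reflection symmetry and the strong Markov property \cite{SV}.

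\emph{Convergence.} By (i) and the first step, the leader paths and greedy staircases of $\xi^{y'}$ converge almost surely to the leader path of $\xi^y$ as $y'\to y$ and $h\to0$. The supremum of $|\widetilde\xi|$ over a compact set has all moments. Dominated convergence gives the remaining assertions.
\end{proof}

\section{The first optimal stopping problem: prescribed area}

\begin{problem}
Given $m>0$, maximize $\E[J(\tau)]$ over stopping points with $\tau_1\tau_2=m$.
\end{problem}

Let $X$ be the continuous centered stationary Gaussian process with
\begin{equation}\label{cov}
\E[X_0X_r]=\frac{e^{-r/2}+e^{-(3/2-\rho)r}}{(2-\rho)^2(3-2\rho)},\qquad r\ge0,
\end{equation}
and put $\Pi(r)=\E[X_r;\ X>0\text{ on }[0,r]]$.

\begin{theorem}\label{T1}
Let $\rho\le1$ and $m>0$.
\begin{enumerate}
\item[(i)] Let $0<|z_0|<m$, and let $\Gamma^*$ be the leader path from $z_0$. Among stopping points $\tau\ge z_0$ of area $m$, the almost surely unique maximizer of $\E[J(\tau)]$ is $\Gamma^*_{\log m}$. The maximum is
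\[
m^{3/2-\rho}\int_0^{\log(m/|z_0|)}\Pi(r)\,dr .
\]
\item[(ii)] The supremum over all stopping points of area $m$ is $m^{3/2-\rho}\int_0^\infty\Pi(r)\,dr$, which is finite and positive.
\item[(iii)] For $\rho=1$ these two values are $2(\sqrt m-\sqrt{|z_0|})/\sqrt\pi$ and $2\sqrt{m/\pi}$.
\end{enumerate}
\end{theorem}

The proof rests on an exact formula for the cost of departing from the leader. Let $T_\circ$ be the first zero of $\delta$.

\begin{proposition}\label{key}
Let $f$ be even and smooth, with bounded first and second derivatives, and put $w_s=Q_sKf$. Then $KQ_sf=w_s$ in the sense of distributions, and
\begin{equation}\label{w}
w_s(y)=\E^y\big[Kf(\xi_s);\ T_\circ>s\big].
\end{equation}
Along every path, for $s_0\le s\le s_1$,
\begin{equation}\label{loss}
Q_{s_1-s}f(\xi_s)-\E[f(\xi_{s_1})\mid\G_s]
=\frac12\,\E\Big[\int_s^{s_1}(\sgn\delta_r-\dot\theta_r)\,w_{s_1-r}(\xi_r)\,dr\ \Big|\ \G_s\Big].
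\end{equation}
\end{proposition}

\begin{proof}
The function $w_s$ is continuous and odd, so it vanishes on $\{\delta=0\}$. The strong Markov property at $T_\circ$ gives \eqref{w}.

Each $P^i_h$ is a Gaussian convolution composed with an invertible linear change of variables. It therefore acts on tempered distributions, and differentiating \eqref{comm} gives $KP_h^i=P_h^iK$. Let $\mathcal A$ be the class of even Lipschitz functions $g$ for which the distribution $Kg$ is a function of at most linear growth. For $g\in\mathcal A$, differentiating $P^1_qP^2_{h-q}g$ in $q$ gives the pointwise identity
\begin{equation}\label{duh}
P_h^1g-P_h^2g=\int_0^hP_q^1P_{h-q}^2Kg\,dq .
\end{equation}

Since $g$ is even, the smooth Lipschitz functions $P_h^1g$ and $P_h^2g$ are mirror images of each other. They agree on $\{\delta=0\}$, and so do their tangential derivatives. Hence $S_hg$ is even and Lipschitz, and $\Lambda S_hg$ is continuous. By \eqref{K}, $KS_hg$ has no singular part on $\{\delta=0\}$. Thus
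\[
KS_hg=\one_{\{\delta>0\}}KP_h^1g+\one_{\{\delta<0\}}KP_h^2g=S_hKg\quad\text{a.e.}
\]
So $S_h$ preserves $\mathcal A$, and $KS_h^kf=S_h^kKf$ for all $k$. For bounded $kh$, the functions $S_h^kf$ and $S_h^kKf$ have uniformly linear growth, because the staircase stays in a compact set. Proposition~\ref{leader}(iii) now yields $KQ_sf=w_s$.

Next, \eqref{duh} with $g=S_h^kf$ gives
\[
S_h^{k+1}f-P_h^2S_h^kf=\one_{\{\delta>0\}}\int_0^hP_q^1P_{h-q}^2S_h^kKf\,dq .
\]
Apply $P^2_{(n-k-1)h}$ and sum over $l\le k<n$. The left side telescopes to $S_h^nf-P^2_{(n-l)h}S_h^lf$. Let $h\to0$ with $lh\to s$ and $nh\to s+r$. By Proposition~\ref{leader}(iii) and dominated convergence,
\[
Q_{s+r}f-P_r^2Q_sf=\int_0^rP_q^2\big(\one_{\{\delta>0\}}w_{s+r-q}\big)\,dq .
\]
This identity and its mirror image are \eqref{dynhyp} for
\[
U(s,\cdot)=Q_{s_1-s}f,\qquad\eta_1(s,\cdot)=\one_{\{\delta<0\}}w_{s_1-s},\qquad\eta_2(s,\cdot)=-\one_{\{\delta>0\}}w_{s_1-s}.
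\]
These functions are continuous, since $w$ vanishes on $\{\delta=0\}$. Lemma~\ref{dynkin} gives \eqref{loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) We have $J(\tau)=m^\mu j(\tau)$. Take $f=j$, so that $Kf=\delta$. By \eqref{w} and Proposition~\ref{leader}(ii), $w_r(y)$ is nonzero and has the sign of $\delta$ whenever $\delta\ne0$. So the right side of \eqref{loss} is nonnegative, and it vanishes exactly when the path follows the leader. Applying this to a path from $z_0$ through $\tau$ proves optimality and uniqueness.

To find the value, put $S=\log(m/|z_0|)$ and apply \eqref{loss} to the horizontal path. Along it $\xi$ is stationary with the centered, reflection invariant law $\varphi$. Hence
\[
\int Q_Sj\,d\varphi=\int_0^S\!\!\int_{\{\delta<0\}}|w_r|\,d\varphi\,dr=\int_0^S\!\!\int_Hw_r\,d\varphi\,dr .
\]
From a state in $H$ the leader path is horizontal until $T_\circ$. By \eqref{w}, the inner integral is therefore $\Pi(r)$ for the process $X_r=\delta(e^r,1)$.

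It remains to check \eqref{cov}. Under $\varphi$ we have $\E[a_i^2]=\alpha$, $\E[a_1a_2]=\gamma^2$ and $\E[b\delta]=0$. By \eqref{hor}, the covariances of $X_0$ with $a_1(e^r,1)$ and $a_2(e^r,1)$ are $(\alpha-\gamma^2)e^{-r/2}$ and $-(\alpha-\gamma^2)e^{-\mu r}$. Finally, $\alpha-\gamma^2=(2-\rho)^{-2}(3-2\rho)^{-1}$.

(ii) Let $|\tau|=m$ and $z_\varepsilon=(\varepsilon,\varepsilon)$. Take a path from $z_\varepsilon$ through $\tau\vee z_\varepsilon$, and let $\tau^\varepsilon$ be its point of area $m$. Then $\tau^\varepsilon=\tau$ on $\{\tau\ge z_\varepsilon\}$, an event whose probability tends to $1$ as $\varepsilon\to0$. By \eqref{L2}, $\E[J(\tau^\varepsilon)]\to\E[J(\tau)]$, and
\begin{equation}\label{L2b}
\E|\xi(\tau)|^2\le C_0\quad\text{for every stopping point of constant positive area.}
\end{equation}
The formula now follows from (i), and its finiteness from \eqref{L2b}.

(iii) For $\rho=1$ the covariance is $2e^{-r/2}$, so $e^{r/2}X_r$ is a martingale in its own filtration. Stopping it at its first zero gives $\Pi(r)=e^{-r/2}\E[X_0^+]=e^{-r/2}/\sqrt\pi$.
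\end{proof}

\begin{remark}
Along the leader path, $\delta$ has the almost sure local properties of Brownian motion. So the path turns infinitely often as soon as the two indices meet. By uniqueness, no strategy with finitely many turns is optimal in Theorem~\ref{T1}(i).
\end{remark}

\section{The second optimal stopping problem: free area}

\begin{problem}
Starting from $z_0$, choose both a path and a stopping time along it so as to maximize an expected reward that is nondecreasing in $J$.
\end{problem}

For a path $\Gamma$ and a time $T$, let $J^\Gamma_{\wedge T}$ denote the trajectory $s\mapsto J(\Gamma_{s\wedge T})$.

\begin{theorem}[Index theorem]\label{T2}
Let $\rho\le1$, $|z_0|=e^{s_0}$ and $s_0<s_1<\infty$. Let $\Gamma$ be any path from $z_0$, and let $\Gamma^*$ be the leader path from $z_0$. Let $G:[s_0,s_1]\times C[s_0,s_1]\to\R$ be continuous, of polynomial growth, and nondecreasing in its second argument for the pointwise order. Then
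\begin{enumerate}
\item[(i)] $\E\,G(s_1,J^\Gamma_{\wedge s_1})\le\E\,G(s_1,J^{\Gamma^*}_{\wedge s_1})$;
\item[(ii)] $\sup_T\E\,G(T,J^\Gamma_{\wedge T})\le\sup_T\E\,G(T,J^{\Gamma^*}_{\wedge T})$, where on each side $T$ runs over the $[s_0,s_1]$-valued stopping times of the path concerned.
\end{enumerate}
In particular, for such a reward of the form $g(|\tau|,J(\tau))$, the supremum over all stopping points $\tau\ge z_0$ with $|\tau|\le e^{s_1}$ equals the supremum over those on $\Gamma^*$. The same holds for the field started from any state $y$, with $J=|z|^\mu j$.
\end{theorem}

By \eqref{w} and \eqref{loss}, the leader is optimal for an even terminal reward $f$ as soon as $Kf\ge0$ on $H$. Since $K$ has a mixed second derivative, this inequality alone need not survive taking a maximum with the reward for stopping. We supplement it with a monotonicity condition.

\subsection{A comparison principle}

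Put $a=a_1\vee a_2=(c+|\delta|)/2$. Even functions of the state are functions of $(b,a,c,j)$, defined on $\{a\ge c/2\}$.

\begin{lemma}\label{compar}
Under $\P^y$, the process $(b,a,c,j)$ is a nonanticipating function of its initial value and of a planar Brownian motion whose law does not depend on $y$. This function is nondecreasing in the initial value for the coordinatewise order. On bounded time intervals it is Lipschitz in the initial value, with a deterministic constant.
\end{lemma}

\begin{proof}
Let $W$ and $\beta$ be the martingale parts of $b$ and $c$ in \eqref{sde}. They have the same brackets as in \eqref{hor}. Tanaka's formula gives
\begin{align*}
db&=-\tfrac12b\,ds+dW,&da&=-\tfrac12a\,ds+d\beta+d\ell,\\
dc&=(b+\kappa a-\mu c)\,ds+d\beta,&dj&=(a-\mu j)\,ds,
\end{align*}
where $\ell$ is continuous, nondecreasing, and grows only when $a=c/2$. Put $Y_s=\int_0^se^{r/2}d\beta_r$. Skorokhod's reflection lemma and variation of constants give
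\begin{align*}
e^{s/2}a_s&=Y_s+\max\Big\{a_0,\ \sup_{r\le s}\big(\tfrac12e^{r/2}c_r-Y_r\big)\Big\},\\
e^{\mu s}c_s&=c_0+\int_0^se^{\mu r}(b_r+\kappa a_r)\,dr+\int_0^se^{\mu r}d\beta_r .
\end{align*}
Substituting the first line into the second gives a Volterra equation for $c$. Since $\kappa\ge0$, its right side is nondecreasing and Lipschitz in the trajectory $c$ and in $(b_0,a_0,c_0)$. Picard iteration and Gronwall's inequality prove the assertions for $c$. They then follow for $a$ and $j$.
\end{proof}

\subsection{An invariant cone}

\begin{definition}
Let $\C$ be the set of even Lipschitz functions $f$ on $\R^4$ such that
\begin{enumerate}
\item[(C1)] $f$ is nondecreasing in $(b,a,c,j)$ for the coordinatewise order;
\item[(C2)] $Kf\ge0$ on $H$ in the sense of distributions.
\end{enumerate}
\end{definition}

Condition (C1) implies that $\Lambda f\ge0$ a.e., and that $\partial_\delta f\ge0$ a.e.\ on $H$. Let $n_\varepsilon$ be the centered Gaussian density with covariance $\varepsilon^2\mathrm{Id}$ in the coordinates $(b,c,\delta,j)$, and put $f_\varepsilon=f*n_\varepsilon$. For $f\in\C$, the function $f_\varepsilon$ satisfies the assumptions of Proposition~\ref{key} and tends uniformly to $f$.

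\begin{lemma}\label{moll}
There is a constant $C$, depending only on $\rho$, such that for $f\in\C$
\[
\Lambda f_\varepsilon\ge0,\qquad\partial_\delta f_\varepsilon\ge0,\qquad Kf_\varepsilon\ge-C\varepsilon\Lip(f)\qquad\text{on }H.
\]
\end{lemma}

\begin{proof}
The first inequality is clear. Fix $y\in H$. The function $\psi(y')=n_\varepsilon(y-y')-n_\varepsilon(y-\bar y')$ is positive on $H$. Since $\partial_\delta f$ is odd, $\partial_\delta f_\varepsilon(y)=\int_H\psi\,\partial_\delta f\ge0$.

Write $K=2\partial_\delta\Lambda+Z\cdot\nabla$, where $Z$ is a linear vector field. Since $Z\cdot\nabla f$ is also odd,
\[
(Kf)*n_\varepsilon(y)=\int_H\big(-2\,\partial_\delta f\,\Lambda\psi+\psi\,Z\cdot\nabla f\big).
\]
Multiply $\psi$ by a smooth cutoff at infinity and by a smooth cutoff, depending only on $\delta$, that vanishes near $\delta=0$. The integral is then nonnegative by (C2). The operator $\Lambda$ does not act on the second cutoff, so both can be removed by dominated convergence. Thus $(Kf)*n_\varepsilon(y)\ge0$. Finally,
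\[
Kf_\varepsilon(y)-(Kf)*n_\varepsilon(y)=\int\big(Z(y)-Z(y')\big)\cdot\nabla f(y')\,n_\varepsilon(y-y')\,dy',
\]
which is at most $C\varepsilon\Lip(f)$ in absolute value.
\end{proof}

\begin{lemma}\label{cone}
Let $f\in\C$ and $h\ge0$.
\begin{enumerate}
\item[(i)] Along every path $\E[f(\xi_{s+h})\mid\G_s]\le Q_hf(\xi_s)$, with equality along $\Gamma^*$.
\item[(ii)] $Q_hf\in\C$, and $\Lip(Q_hf)\le C_h\Lip(f)$.
\item[(iii)] $f\vee k\in\C$ for every constant $k$.
\item[(iv)] Let $F(k,y)$ be Lipschitz on $\R\times\R^4$ and nondecreasing in $k$, with $F(k,\cdot)\in\C$ for all $k$. Then $y\mapsto F(j,y)$ belongs to $\C$, where $j$ is the last coordinate of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{w}, Lemma~\ref{moll} and oddness,
\begin{equation}\label{sign}
\sgn(\delta)\,Q_rKf_\varepsilon\ge-C\varepsilon\Lip(f),\qquad r\ge0.
\end{equation}

(i) Insert \eqref{sign} into \eqref{loss} for $f_\varepsilon$ and let $\varepsilon\to0$.

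(ii) The Lipschitz bound and (C1) follow from Lemma~\ref{compar}. We have $KQ_hf_\varepsilon=Q_hKf_\varepsilon$, and $Q_hf_\varepsilon\to Q_hf$ uniformly. So \eqref{sign} gives (C2).

(iii) Only (C2) needs proof. Let $\chi$ be smooth and convex with $0\le\chi'\le1$. By \eqref{K} and Lemma~\ref{moll},
\[
K\chi(f_\varepsilon)=\chi'(f_\varepsilon)\,Kf_\varepsilon+2\chi''(f_\varepsilon)\,\partial_\delta f_\varepsilon\,\Lambda f_\varepsilon\ge-C\varepsilon\Lip(f)\quad\text{on }H.
\]
Let $\varepsilon\to0$, and then let $\chi$ tend uniformly to $r\mapsto r\vee k$.

(iv) Again only (C2) needs proof. Let $F_\varepsilon$ be the Gaussian mollification of $F$ in all five variables. The derivative $\partial_j$ occurs in $K$ only in the term $\delta\,\partial_j$. Hence, on $H$,
\[
K\big[F_\varepsilon(j,y)\big]=(K_yF_\varepsilon)(j,y)+\delta\,(\partial_kF_\varepsilon)(j,y)\ge-C\varepsilon\Lip(F).
\]
Let $\varepsilon\to0$.
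\end{proof}

\subsection{Completing the proof of Theorem~\ref{T2}}

We first reduce to a discrete problem. Truncate $G$, and replace the truncation $G'$ by
\[
\inf_{s',\omega'}\big\{G'(s',\omega+\omega')+l|s-s'|+l\|\omega'\|_\infty\big\}.
\]
This function is Lipschitz and nondecreasing in $\omega$. As $l\to\infty$ it increases to $G'$, uniformly on compact sets by Dini's theorem. For each outcome the pairs $(s,J^\Gamma_{\wedge s})$ form a compact set, and $\|J^\Gamma_{\wedge s_1}\|_\infty$ has all moments. The same is true for $\Gamma^*$. By dominated convergence, these replacements change the expected rewards arbitrarily little, uniformly in $T$.

For the same reason we may round $T$ up to a fine grid $r_i=s_0+ih$, $0\le i\le n$, with $r_n=s_1$, and replace the trajectories by their linear interpolations. The reward at time $r_i$ then has the form $G_i(j_{r_0},\dots,j_{r_i})$, where $G_i$ is Lipschitz and nondecreasing in each variable.

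Define $V_i(\mathbf k;y)$, for $\mathbf k\in\R^i$, by $V_n(\mathbf k;y)=G_n(\mathbf k,j)$ and
\begin{equation}\label{rec}
V_i(\mathbf k;y)=\max\Big\{G_i(\mathbf k,k'),\ Q_h\big[V_{i+1}(\mathbf k,k';\cdot)\big](y)\Big\}\Big|_{k'=j}.
\end{equation}
Constants belong to $\C$. By Lemma~\ref{cone}(ii)--(iv) and backward induction, each $V_i$ is Lipschitz and nondecreasing in $\mathbf k$, and $V_i(\mathbf k;\cdot)\in\C$.

By Lipschitz continuity, Lemma~\ref{cone}(i) may be applied to $V_{i+1}$ with the $\G_{r_i}$-measurable parameter $(j_{r_0},\dots,j_{r_i})$. It shows that along every path
\[
V_i(j_{r_0},\dots,j_{r_{i-1}};\xi_{r_i}),\qquad0\le i\le n,
\]
is a supermartingale dominating the reward. So no stopping time along $\Gamma$ earns more than $\E[V_0(\xi(z_0))]$. Along $\Gamma^*$, \eqref{rec} is the recursion for the Snell envelope, so this bound is attained. This proves (ii). Omitting the first entry of the maximum in \eqref{rec} proves (i).

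The statement about stopping points follows from Theorem~\ref{walsh}. The law of the initial state played no role. \qed

\section{Existence of an optimal stopping point in the plane}

\subsection{Least superharmonic majorants and first exit points}

Let $g:(0,\infty)\times\R\to[0,\infty)$ be continuous and nondecreasing in its second variable. Assume that, for some $\nu,p,C>0$,
\begin{equation}\label{growth}
g(m,J)\le Ce^{-\nu m}(1+|J|)^p .
\end{equation}
The reward for never stopping is $0$. Put $\widetilde g(s,y)=g(e^s,e^{\mu s}j)$ and
\[
V(s,y)=\sup_T\E^y\big[\widetilde g(s+T,\xi_T)\big].
\]
This is the value of an ordinary stopping problem for the diffusion \eqref{sde}.

\begin{definition}
A lower semicontinuous function $U:\R\times\R^4\to[0,\infty]$ is \emph{superharmonic} if $P^1_uP^2_vU(s+u+v,\cdot)\le U(s,\cdot)$ for all $s$ and all $u,v\ge0$.
\end{definition}

\begin{theorem}\label{T3}
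Let $\rho\le1$, let $g$ be as above, and let $|z_0|=e^{s_0}$.
\begin{enumerate}
\item[(i)] The supremum of $\E[g(\tau_1\tau_2,J(\tau))]$ over all stopping points $\tau\ge z_0$ is $\E[V(s_0,\xi(z_0))]$.
\item[(ii)] It is attained at the first exit point of the leader path from the continuation region $\{V>\widetilde g\}$:
\[
\tau^*=\Gamma^*_{T^*},\qquad T^*=\inf\big\{s\ge s_0:\ V(s,\xi(\Gamma^*_s))=\widetilde g(s,\xi(\Gamma^*_s))\big\},
\]
with $\tau^*=\infty$ if $T^*=\infty$.
\item[(iii)] $V$ is the least superharmonic majorant of $\widetilde g$. It is continuous, even, and nondecreasing in $(b,a,c,j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By stationarity, the moments of the supremum of $|\xi^y|$ over $\{z\ge(1,1):|z|\le e^n\}$ grow at most polynomially in $n$. By \eqref{growth}, the reward along any path therefore has an integrable supremum and tends to $0$, locally uniformly in the initial data. Together with Lemma~\ref{compar}, this shows that $V$ is continuous, even and monotone.

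By the classical theory \cite[Section 2]{PS}, $V(s,\xi_s)$ is the Snell envelope of the reward along $\Gamma^*$, and the first time it meets the reward is optimal. So $\tau^*$ earns $\E[V(s_0,\xi(z_0))]$. By Theorem~\ref{T2}, no bounded stopping point $\tau\ge z_0$ earns more. For general $\tau$, use the bounded stopping point equal to $\tau$ on $\{\tau\le(n,n)\}$ and to $(n,n)$ elsewhere, and apply Fatou's lemma. This proves (i) and (ii), also for the field started from any state.

The quantity $P_u^1P_v^2V(s+u+v,\cdot)(y)$ is earned by moving deterministically by $(u,v)$ and then using the optimal rule. By (i) it is at most $V(s,y)$, so $V$ is superharmonic.

Conversely, let $U\ge\widetilde g$ be superharmonic. Then $S_h^kU(s+kh,\cdot)\le U(s,\cdot)$. Take $h=r/k$ and let $k\to\infty$. Proposition~\ref{leader}(iii) and lower semicontinuity give $Q_rU(s+r,\cdot)\le U(s,\cdot)$. Hence $U(s,y)\ge\E^y[\widetilde g(s+T,\xi_T)]$ for every stopping time $T$ with finitely many values. These approximate all stopping times, so $U\ge V$.
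\end{proof}

\begin{remark}
The reward does not involve $A_1$ or $A_2$. By (iii), the optimal rule is therefore to stop when the leading index $A_1\vee A_2$ is at or below a threshold depending on the area, $B$, $A_1+A_2$ and $J$. The threshold depends on $g$, but the path does not.
\end{remark}

\subsection{No optimal stopping point from the origin}

The assumption that $z_0$ lies off the axes cannot be dropped from Theorem~\ref{T1}(i). A leader path issuing from the origin would have run for an infinite logarithmic time, and its aspect ratio could not have a finite value.

\begin{theorem}\label{T4}
For every $\rho\le1$ and $m>0$, the supremum of $\E[J(\tau)]$ over all stopping points of area $m$ is not attained.
\end{theorem}

\begin{proof}
By scaling take $m=1$, and suppose that $\tau$ is optimal. Theorem~\ref{walsh} gives a family $(\Gamma_s)_{s\in\R}$ with $\Gamma_0=\tau$ that is a path from $\Gamma_{s_0}$ for every $s_0<0$. The point of area $1$ on the leader path from $\Gamma_{s_0}$ competes with $\tau$. By \eqref{loss} with $f=j$, it is strictly better unless $\Gamma$ follows the leader on $[s_0,0]$. All terms are integrable by \eqref{L2b}. So $\Gamma$ follows the leader on $(-\infty,0]$, and $\E|\xi_s|^2\le C_0$ there.

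For even integers $k\le-2$ consider the events
\[
F_k=\big\{\delta_k<0,\quad\delta>0\text{ on }[k+\tfrac14,k+1],\quad\delta_{k+5/4}<0\big\}\in\G_{k+2}.
\]
They are open conditions on the trajectory. By Proposition~\ref{leader}(ii), $\P(F_k\mid\G_k)=q(\xi_k)$ for a positive lower semicontinuous function $q$. In particular $q$ is bounded away from zero on balls.

Let $\mathcal N_n$ count the even $k\in[-2n,-2]$ for which $F_k$ occurs. The martingale sum $\mathcal N_n-\sum_kq(\xi_k)$ has variance at most $n$. With probability at least $1-2C_0/R^2$, half or more of these $n$ states satisfy $|\xi_k|\le R$. Hence $\mathcal N_n\to\infty$ in probability.

For integers $k\in[-2n,0]$, let $T_k$ be the first zero of $\delta$ in $[k,0]$, or $0$ if there is none. Then
\[
\theta_0=\theta_{T_{-2n}}+\sum_{k=-2n}^{-1}\Delta_k,\qquad\Delta_k=\int_{T_k}^{T_{k+1}}\sgn\delta_s\,ds,
\]
and $\Delta_k\ge\frac12$ on $F_k$. By the strong Markov property and symmetry, reflecting the trajectory after $T_k$ preserves its conditional law given $\G_{-2n}$. It also leaves every $T_i$ unchanged. Composing such reflections, we see that $\theta_0$ has the same law as $\theta_{T_{-2n}}+\sum_k\pm\Delta_k$, with independent fair signs.

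By Erd\H os's form of the Littlewood--Offord lemma~\cite{E}, a sum with independent fair signs and at least $l\ge1$ coefficients of modulus at least $\frac12$ lies in a given open interval of length $1$ with probability at most $\binom l{\lfloor l/2\rfloor}2^{-l}\le l^{-1/2}$. So $\theta_0$ lies in any such interval with probability at most $\E[1\wedge\mathcal N_n^{-1/2}]$, which tends to $0$. This is impossible, since $\theta_0=\log(\tau_1/\tau_2)$ is finite.
\end{proof}

\begin{remark}
Our method needs each side of the rectangle to be summarized by one number, which the power weight and the linear integrand provide. We make no claim about the optimal path for nonlinear integrands, or for the weight $e^{-\nu tx}$ under a constraint on the area.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AOPT} N. Agram, B. \O ksendal, F. Proske and O. Tymoshenko. Optimal stopping for systems driven by the Brownian sheet. arXiv:2603.12853, 2026.
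\bibitem{AOPT2} N. Agram, B. \O ksendal, F. Proske and O. Tymoshenko. Markov property for systems driven by the Brownian sheet. arXiv:2609.37805, 2026.
\bibitem{CD} R. Cairoli and R. C. Dalang. \emph{Sequential Stochastic Optimization}. Wiley, 1996.
\bibitem{CW} R. Cairoli and J. B. Walsh. Stochastic integrals in the plane. \emph{Acta Math.}, 134:111--183, 1975.
\bibitem{CLZ} Z. Chen, Y. Lin and J. Zhang. A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821, 2022.
\bibitem{D} R. C. Dalang. Optimal stopping of two-parameter processes on nonstandard probability spaces. \emph{Trans. Amer. Math. Soc.}, 313:697--719, 1989.
\bibitem{E} P. Erd\H os. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.
\bibitem{F} D. Feldman. Contributions to the ``two-armed bandit'' problem. \emph{Ann. Math. Statist.}, 33:847--856, 1962.
\bibitem{K} I. Karatzas. Gittins indices in the dynamic allocation problem for diffusion processes. \emph{Ann. Probab.}, 12:173--192, 1984.
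\bibitem{KS} U. Krengel and L. Sucheston. Stopping rules and tactics for processes indexed by a directed set. \emph{J. Multivariate Anal.}, 11:199--229, 1981.
\bibitem{M} A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. \emph{Ann. Probab.}, 15:1527--1556, 1987.
\bibitem{MV} A. Mandelbaum and R. J. Vanderbei. Optimal stopping and supermartingales over partially ordered sets. \emph{Z. Wahrsch. Verw. Gebiete}, 57:253--264, 1981.
\bibitem{MS} G. Mazziotto and J. Szpirglas. Arr\^et optimal sur le plan. \emph{Z. Wahrsch. Verw. Gebiete}, 62:215--233, 1983.
\bibitem{N} D. Nualart. Randomized stopping points and optimal stopping on the plane. \emph{Ann. Probab.}, 20:883--900, 1992.
\bibitem{PS} G. Peskir and A. Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
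\bibitem{W} J. B. Walsh. Optional increasing paths. In \emph{Processus al\'eatoires \`a deux indices}, Lecture Notes in Math. 863, pages 172--201. Springer, 1981.
\end{thebibliography}

\section{Appendix: A Dynkin formula along paths}

\begin{proof}[Proof of Lemma~\ref{dynkin}]
We use the discrete construction of~\cite{KS,MV}. Let $\sigma'\le\tau$ be stopping points with values in the grid $\{(e^{kh},e^{lh}):k,l\in\mathbb Z\}$, and let $z=(t,x)$ be a grid point. The events
\[
\{\sigma'=z\ne\tau,\ \tau_1=t\}\in\F_{t,\infty},\qquad\{\sigma'=z\ne\tau,\ \tau_2=x\}\in\F_{\infty,x}
\]
are disjoint and conditionally independent given $\F_z$. So almost surely one of their conditional probabilities vanishes. On $\{\sigma'=z\neq\tau\}$, step right if the first one vanishes and step up otherwise. This choice is $\F_z$-measurable, and it produces a stopping point that is still at most $\tau$. Iterating, we join $\sigma'$ to $\tau$ by a staircase in which each step is decided at its initial vertex.

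Now fix $s_0\le s<s'<s_1$ and an event $F\in\G_s$ on which the starting point of $\Gamma$ is bounded. Choose a partition $(r_i)$ of $[s,s']$ with mesh at most $h$. Round each $\Gamma_{r_i}$ up to the grid, and join consecutive points as above. On $F$ the resulting staircase has a bounded number of steps and stays in a fixed compact subset of $(0,\infty)^2$. For small $h$ its area stays below $e^{s_1}$.

By \eqref{dynhyp} and the Markov property, the increment of $U$ over a step in direction $i$, minus the integral of $\eta_i$ along that step, has conditional mean zero. Summing gives the martingale identity on $F$ for the staircase.

As $h\to0$ the staircases converge uniformly to $\Gamma$. Their slopes are bounded by $1$, so they converge weakly to $\dot\theta$. Since $U,\eta_1,\eta_2$ and $\xi$ are continuous, all terms converge almost surely. They are dominated by a polynomial in the supremum of $|\xi|$ over the compact set, so the identity passes to the limit. The case $s'=s_1$ follows by continuity.
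\end{proof}

\end{document}
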